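# Finding Label Errors: With Flip Rates Bounded Below One Half, the Noise Matrix Is Worth at Most a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Confident learning (CL) finds label errors by guessing true labels out of sample and estimating the noise from those guesses. We ask how far it can be improved. We assume class-conditional noise and true labels from a known but arbitrary family of labelings, and we count expected missed errors plus false alarms.

Suppose every flip rate is at most a constant below 1/2. We prove that fitting the family to the noisy labels and flagging the disagreements is optimal up to a logarithmic factor, for every family and every noise matrix. Optimality is minimax over true labelings and subsets of the dataset, with a constant independent of the number of classes $m$. The lower bound holds even for methods that are given the noise matrix and the true labels of all other examples. When $m$ may grow, no method that lacks the matrix avoids the logarithm. At flip rate 1/2, the logarithm can become a factor equal to the dataset size.

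We also determine exactly which strictly row-dominant matrices keep this rule near-optimal, with constants depending on the matrix. Finally, let the flip rates lie between a positive constant and 1/2, and let $\tau\le 1/(m-1)$ be the confusion rate of the least confused pair of classes. With a fixed number of folds, CL's confident joint can lose a factor of order $1/\tau$, whatever model it uses. A leave-one-out version loses no more. All results are statistical and ignore computation.

## 1 Introduction

One can recognize a wrong label without knowing the right one. A photograph of a desk might belong under *keyboard* or under *monitor*, but if it is labeled *missile*, the label is an error. Guarantees for data cleaning nevertheless tend to pass through recovery of the true labels. How many mistakes are unavoidable if we only want to find the errors, and how much does it help to know the noise?

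Confident learning (Northcutt, Jiang, and Chuang, 2021) is built on the premise that characterizing the noise is central to cleaning data. Its main tool, the *confident joint*, thresholds cross-validated probabilities and assigns each example at most one guessed true class. Its theorems give exact recovery when the noise matrix has a dominant diagonal and the probabilities are suitably close to ideal on every example. They do not address what is achievable when the probabilities must be learned from the same noisy labels.

We make two contributions. The first is a limit on every method. Call it the *in-sample rule* to choose a labeling from the model family that disagrees least with the noisy labels, and to flag those disagreements. Suppose the truth lies in the family and the flip rates are at most a constant below 1/2. If some method makes at most $M$ expected mistakes for every truth and on every subset of the $n$ examples, then the in-sample rule makes $O(M\log(e+n/M))$. The competing method may be designed for the noise matrix, and the true labels need not be learnable. We show that neither the logarithm nor the constant 1/2 can be improved in general.

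The second contribution measures the room above the confident joint. For flip rates between a positive constant and 1/2, committing to one out-of-sample guess per example costs a worst-case factor of order $1/\tau$. This factor is at least of order $m$, and it is infinite when two classes are never confused.

Section 2 sets up the problem and Section 3 defines the methods. Section 4 states the results, and Section 5 applies them to common noise models. Sections 6 and 7 cover earlier work and open questions. All proofs are in Appendix A.

## 2 Framework and Problem Set-up

A dataset has $n$ examples, indexed by $[n]$, and $m\ge2$ classes. The features are fixed. A *family* is a nonempty set $\mathcal H\subseteq[m]^n$, such as the labelings that a model can express on these features.

**Assumptions.** There is a fixed vector $y^*$ of true labels, with $y^*\in\mathcal H$ unless stated otherwise. The noisy labels $\tilde y_k$ are independent, and
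$$\Pr(\tilde y_k=i)=T_{ij}\quad\text{when }y^*_k=j.$$
Thus $T$ is the matrix written $\boldsymbol Q_{\tilde y|y^*}$ in CL, and its columns sum to one. The *flip rate* of class $j$ is $1-T_{jj}$.

**Notation.** Table 1 lists the recurring symbols. The function $\Psi$ is continuous and increasing, and $\Psi(ax)\le a\Psi(x)$ for $a\ge1$.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $h_S$ | Restriction of a labeling $h$ to $S\subseteq[n]$ |
| $C$ | The clean examples, $\{k:\tilde y_k=y^*_k\}$ |
| $\mathsf{OPT}$ | Optimal number of mistakes when $T$ is known (Definition 2) |
| $\mu$ | The same when all other true labels are also known (Section 3.3) |
| $\tau$ | $\min_{i\ne j}\max\{T_{ij},T_{ji}\}$ |
| $\Psi(x)$ | $x\ln(e+n/x)$, with $\Psi(0)=0$ |

**Goal.** We want to flag exactly the examples outside $C$.

**Definition 1 (Mistakes).** A *detector* is a possibly randomized map from the noisy labels to a set of flagged examples. A *mistake* is a flagged clean example or an unflagged label error.

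**Definition 2 (Benchmark).**
$$\mathsf{OPT}=\mathsf{OPT}(\mathcal H,T)=\max_{V\subseteq[n]}\ \min_{\text{detectors on }V}\ \max_{y^*\in\mathcal H}\ \mathbb E[\text{mistakes on }V].$$
A detector on $V$ sees $\tilde y_V$ and may depend on $V$, $\mathcal H$ and $T$.

The maximum over subsets plays the role of the worst case over input distributions in PAC learning. Corollary 1.1 uses that more familiar benchmark instead.

## 3 Methods

### 3.1 Guess and Compare: The Confident Joint

Split the examples into $K$ folds, independently of the labels. For each example $k$, a model computes a vector $\hat p_k\in\mathbb R^m$ from the noisy labels outside the fold of $k$. Given thresholds $t_1,\dots,t_m$, the *guess* for $k$ is the class with the largest $\hat p_k(j)$ among those with $\hat p_k(j)\ge t_j$. Ties go to the smallest index, and there is no guess if no class qualifies. An example is flagged when it has a guess that differs from $\tilde y_k$.

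We call this a *confident-joint detector*. We allow the model to be randomized and to know $\mathcal H$ and $T$, and we allow the thresholds to depend on all the data. Mean self-confidence thresholds give CL's default method. Percentile thresholds and CL's confusion-matrix baseline are also covered. CL's three variants that prune by ranking are not.

### 3.2 Fit and Compare: The In-Sample Rule

Choose $\hat h\in\mathcal H$ from the noisy labels, possibly at random, and flag every example outside
$$A=\{k:\hat h_k=\tilde y_k\}.$$
The number of mistakes is $|A\triangle C|$. The *deficit* of the fit is
$$s=\max\{0,\ \mathbb E(|C|-|A|)\}.$$
The *in-sample rule* takes any $\hat h$ that maximizes $|A|$. Its deficit is zero when $y^*\in\mathcal H$. It uses no information about $T$.

### 3.3 An Oracle Baseline: Checkers

A *checker* judges one label after being told the true labels of other examples. Formally, it assigns a vector $\phi_{k,S,g}\in[0,1]^m$ to every $S\subseteq[n]$, $k\notin S$ and $g\in[m]^S$. Coordinate $i$ is the probability of accepting label $i$ at $k$, given the labels $g$ on $S$.

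An acceptance vector $f$ makes a mistake on an example of true class $j$ with probability
$$\operatorname{err}(j,f)=T_{jj}\,(1-f(j))+\sum_{i\ne j}T_{ij}\,f(i).$$
The *cost* of the checker is
$$\max_{V\subseteq[n]}\ \max_{h\in\mathcal H}\ \sum_{k\in V}\operatorname{err}\big(h_k,\ \phi_{k,\,V\setminus k,\,h_{V\setminus k}}\big).\tag{1}$$
Let $\mu$ be the least cost of any checker. It is attained by compactness.

A checker is *$\gamma$-safe* if each of its vectors $f$ satisfies
$$\sum_{i\ne j}T_{ij}f(i)\le(1-\gamma)\,T_{jj}\qquad\text{for all }j.\tag{2}$$

## 4 Theory

We first show that the mistakes of the in-sample rule give a lower bound for every method. We then show that this comparison is sharp, and finally turn to the confident joint.

### 4.1 A Limit for All Methods

A checker can simulate a detector by adding noise to the labels it is given.

**Lemma 1 (Oracle Bound).** *For every $\mathcal H$ and $T$, we have $\mu\le\mathsf{OPT}$.*

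The main step goes in the other direction. The existence of a good safe checker prevents any accurate fit from absorbing many label errors.

**Lemma 2 (Transfer).** *Let $0<\gamma\le1/2$ and $c=\min_jT_{jj}>0$. Suppose a $\gamma$-safe checker has cost at most $\nu$. Then for every $y^*\in[m]^n$ and every fit $\hat h\in\mathcal H$ with deficit $s$,*
$$\mathbb E|A\triangle C|\le\frac{131}{\gamma^3}\,\Psi\!\left(\frac{2\nu}{c}\right)+\frac{8s}{\gamma}.$$

A union bound over $\mathcal H$ cannot prove this, because $\mathcal H$ can have $2^n$ members when $\nu=0$. We instead reveal a small random set $R$ of examples and give the checker the labels on $A\cap R$. It then accepts most of the wrong labels that $\hat h$ fits outside $R$. Given $\tilde y_R$, the set $A\cap R$ is cheap to describe, since it differs from $C\cap R$ only at sampled mistakes. So short a description cannot anticipate much of the independent noise outside $R$.

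**Condition 1 (Clean Majority).** There is $\gamma\in(0,1/2]$ such that $T_{jj}\ge(1+\gamma)/2$ for all $j$.

**Theorem 1 (Optimality for Every Family and Matrix).** *Under Condition 1, for every family $\mathcal H$, every $y^*\in[m]^n$ and every fit $\hat h\in\mathcal H$ with deficit $s$,*
$$\mathbb E|A\triangle C|\le\frac{524}{\gamma^3}\,\Psi(\mu)+\frac{8s}{\gamma}.$$
*In particular, for $y^*\in\mathcal H$, the expected number of mistakes of the in-sample rule is at most*
$$\frac{524}{\gamma^3}\cdot\mathsf{OPT}\cdot\ln\!\left(e+\frac n{\mathsf{OPT}}\right).$$

Read from right to left, this is a lower bound. For fixed $\gamma$, if the in-sample rule makes $\Omega(n)$ mistakes, then every method makes $\Omega(n)$ mistakes on some subset for some truth. Supplying the noise matrix and all other true labels does not change that. The deficit term covers approximate optimization and misspecified families.

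**Corollary 1.1 (Random Examples).** *Assume Condition 1, and let $\mathcal F$ be a class of functions from a set $\mathcal X$ to $[m]$. Suppose some detector, which may depend on $\mathcal F$ and $T$, makes at most $M$ expected mistakes on $n$ i.i.d. examples, for every finitely supported input distribution and every true function in $\mathcal F$. Then on every dataset of $n$ examples with truth in $\mathcal F$, the in-sample rule makes at most $524\gamma^{-3}\Psi(eM+1)$ expected mistakes.*

The theory of CL permits flip rates above 1/2, provided the diagonal dominates each row. In that range we can say exactly when the in-sample rule remains near-optimal. Call a set $F$ of classes *unconfused* if $T_{ij}=0$ for all distinct $i,j\in F$.

**Condition 2 (Set Dominance).** $T_{jj}>\sum_{i\in F}T_{ij}$ for every class $j$ and every unconfused set $F$ with $j\notin F$.

**Theorem 2 (Exact Range of the In-Sample Rule).** *Suppose each diagonal entry of $T$ is the strict maximum of its row. There are constants $C_T,c_T>0$, depending only on $T$, such that:*

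*(a) If Condition 2 holds, the in-sample rule makes at most $C_T\Psi(\mathsf{OPT})$ expected mistakes for all $n$, $\mathcal H$ and $y^*\in\mathcal H$.*

*(b) If Condition 2 fails, then for all large $n$ there are a family with $\mathsf{OPT}\le C_T$ and a truth in it on which the rule makes at least $c_Tn$ expected mistakes.*

### 4.2 The Value of the Noise Matrix

The logarithm and the threshold 1/2 in Theorem 1 apply to every method that is not told the matrix, including all variants of CL.

**Theorem 3 (Price of an Unknown Matrix).** *In each case below there are a family $\mathcal H\subseteq[m]^n$ and a finite set $\mathcal T$ of noise matrices, whose diagonal entries strictly dominate their rows and columns. "Every detector" means every detector that knows $\mathcal H$ and $\mathcal T$ but is not told which $T\in\mathcal T$ is in use.*

*(a) Let $r,\ell\ge1$ be integers, $n=r\ell4^\ell$ and $m=r(2\cdot4^\ell+1)$. All flip rates are at most $1/4$, and $\mathsf{OPT}(\mathcal H,T)\le2r$ for all $T\in\mathcal T$. Yet every detector makes at least $\frac r6\log_2(n/r)$ expected mistakes for some $T\in\mathcal T$ and $y^*\in\mathcal H$.*

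*(b) Let $n\ge1$ and $m=4$. All flip rates are at most $1/2$, and $\mathsf{OPT}(\mathcal H,T)\le1/2$ for all $T\in\mathcal T$. Yet every detector makes at least $n/2$ expected mistakes for some $T\in\mathcal T$ and $y^*\in\mathcal H$.*

### 4.3 The Cost of Guessing the True Label

**Theorem 4 (Price of the Confident Joint).** *Let every flip rate of $T$ lie in $[\eta,1/2]$, where $\eta>0$. Then $\tau\le1/(m-1)$, and:*

*(a) For every $n$ there is a family on which $\mathsf{OPT}\le\tau n$ and the in-sample rule makes at most $\tau n$ expected mistakes, while every confident-joint detector with $K$ folds makes at least*
$$\frac{\eta n}2-\sqrt{\tfrac12Kmn\ln(n+1)}$$
*expected mistakes for some truth. The square root can be dropped if the thresholds are fixed in advance, or if they lie in $[0,1]$ and the vectors $\hat p_k$ are one-hot.*

*(b) If $\tau>0$, then for every family there is a randomized model with one-hot outputs whose confident-joint detector makes at most $2\,\mathsf{OPT}/\tau$ expected mistakes for every truth. It uses $K=n$ folds and any thresholds in $[0,1]$.*

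For leave-one-out guessing, the worst-case ratio to $\mathsf{OPT}$ therefore lies between $\eta/(2\tau)$ and $2/\tau$, for each such matrix.

Part (a) is consistent with the exact-recovery theorems of CL, because no cross-validated model reliably meets their hypotheses on this family. The loss comes from keeping a single guess when several classes are plausible. Working out of sample costs nothing in itself. Indeed, one may accept label $i$ at $k$ whenever the in-sample rule would fit it after $\tilde y_k$ is replaced by $i$. This accepted set depends only on the other labels, and flagging labels outside it reproduces the in-sample rule.

## 5 Examples

**Uniform noise.** Let each label flip with probability $\eta>0$ to a uniformly random other class. Unconfused sets have at most one element, so Theorem 2(a) applies for all $\eta<1-1/m$. For $\eta\le1/2$ we have $\tau=\eta/(m-1)$. The worst-case price of leave-one-out guessing is then between $(m-1)/2$ and $2(m-1)/\eta$.

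**Sparse noise.** If more than half of the off-diagonal entries of $T$ vanish, some pair has $T_{ij}=T_{ji}=0$, so $\tau=0$. Suppose also that the flip rates lie in $[\eta,1/2]$. On the family of Theorem 4(a), the in-sample rule then finds the label errors exactly. With a fixed number of folds, the confident joint makes $\Omega(n)$ mistakes.

**Errors without the joint.** Counting unflagged examples by label estimates the diagonal of the joint count matrix, with total absolute error at most $|A\triangle C|$. The off-diagonal entries can remain unidentifiable. Take $m=4$ and $y^*$ uniform on $\mathcal H=\{1,2\}^n$. Let one matrix flip $1\to3$ and $2\to4$ with probability $1/4$, and let another flip $1\to4$ and $2\to3$ with the same probability. The data have the same law in both cases, although the two joints have disjoint off-diagonal supports. In both cases the in-sample rule makes no mistakes.

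## 6 Related Work

**Finding label errors.** Filtering by cross-validated predictions goes back at least to Brodley and Friedl (1999). Northcutt, Jiang, and Chuang (2021) prove exact recovery under conditions on the probabilities, and Northcutt, Athalye, and Mueller (2021) describe how those conditions can fail. Zheng et al. (2020) give guarantees from an accurate noisy classifier, and Zhu, Dong, and Liu (2022) from clusterable features. Our results compare a detector with the best possible one for the same family and matrix.

**Minimizing disagreements.** Angluin and Laird (1988) analyzed this fitting rule under random noise. Massart and Nédélec (2006) proved fast rates for binary VC classes, with lower bounds matching up to a logarithm. For two classes with fixed positive flip rates, Theorem 1 is essentially their result, with a worse dependence on $\gamma$.

Multiclass prediction is governed by the DS and Natarajan dimensions (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022; Cohen et al., 2025; Pabbaraju, 2026), including under Massart noise (Li et al., 2026). These dimensions do not depend on $T$. Both equal $n$ for the family in Theorem 4(a), where $\mathsf{OPT}$ can be zero. Moreover, empirical risk minimization can be far from optimal for multiclass prediction (Daniely et al., 2015). Under Condition 1, Theorem 1 rules out the corresponding failure for finding errors.

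**Estimating or ignoring the noise.** De Juan et al. (2026) give recent guarantees for estimating $T$. Closest to our message, Zhu et al. (2024) show that ignoring the noise is nearly minimax for prediction, in a worst case over instance-dependent noise. We study detection, and our competitor is optimized separately for each matrix.

**Proof ideas.** Leave-one-out costs come from Haussler, Littlestone, and Warmuth (1994). Alon et al. (2021) use them for partial concept classes, where uniform convergence fails, and Zou (2026) obtains optimal agnostic rates for such classes. Running a noise-free procedure on subsets of a noisy sample appears in David, Moran, and Yehudayoff (2016) and Hopkins et al. (2022). Lemma 2 uses that device only in the analysis, and weights each subset by its distance from the clean subset. The reduction in Corollary 1.1 follows Daniely and Shalev-Shwartz (2014). Hiding a signal among many locations is the standard source of logarithmic factors (Gentile and Helmbold, 1998). In Theorem 3(a) we arrange for this difficulty to disappear once the matrix is known.

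## 7 Conclusion and Future Work

For class-conditional noise with flip rates at most a constant below 1/2, the in-sample rule comes within a logarithmic factor of the minimax number of mistakes for every family and matrix. That factor is the worst-case value of knowing the matrix. The confident joint can be much further from optimal, because it settles on one true label before judging the given one.

The family must encode real prior knowledge for these bounds to be useful. If it contains every labeling, the in-sample rule flags nothing, and no method does well in the worst case. Minimizing disagreements can also be computationally hard. We have not determined the best power of $\gamma$ in Theorem 1. We also do not know whether, for fixed $m$, some detector that lacks the matrix is within a constant factor of $\mathsf{OPT}$.

## References

Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2021). A theory of PAC learnability of partial concept classes. *FOCS*.

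Angluin, D. and Laird, P. (1988). Learning from noisy examples. *Machine Learning*, 2.

Brodley, C. and Friedl, M. (1999). Identifying mislabeled training data. *JAIR*, 11.

Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. (2022). A characterization of multiclass learnability. *FOCS*.

Cohen, A., Erez, L., Hanneke, S., Koren, T., Mansour, Y., Moran, S., and Zhang, Q. (2025). Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659.

Daniely, A., Sabato, S., Ben-David, S., and Shalev-Shwartz, S. (2015). Multiclass learnability and the ERM principle. *JMLR*, 16.

Daniely, A. and Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. *COLT*.

David, O., Moran, S., and Yehudayoff, A. (2016). Supervised learning through the lens of compression. *NeurIPS*.

de Juan, X., Mazuelas, S., Zhu, Y., and Scott, C. (2026). Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829.

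Gentile, C. and Helmbold, D. (1998). Improved lower bounds for learning from noisy examples: an information-theoretic approach. *COLT*.

Haussler, D., Littlestone, N., and Warmuth, M. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115.

Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. (2022). Realizable learning is all you need. *COLT*.

Li, X., Han, A., Jiang, J., and Gao, J. (2026). Optimistic rates for multiclass PAC learning. arXiv:2608.10869.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics*, 34.

Northcutt, C., Athalye, A., and Mueller, J. (2021). Pervasive label errors in test sets destabilize machine learning benchmarks. arXiv:2103.14749.

Northcutt, C., Jiang, L., and Chuang, I. (2021). Confident learning: Estimating uncertainty in dataset labels. *JAIR*, 70.

Pabbaraju, C. (2026). The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

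Zheng, S., Wu, P., Goswami, A., Goswami, M., Metaxas, D., and Chen, C. (2020). Error-bounded correction of noisy labels. *ICML*.

Zhu, Y., Zhang, J., Gangrade, A., and Scott, C. (2024). Label noise: Ignorance is bliss. arXiv:2411.00079.

Zhu, Z., Dong, Z., and Liu, Y. (2022). Detecting corrupted labels without training a model to predict. *ICML*.

Zou, L.-Y. (2026). The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946.

## Appendix A. Theorems and Proofs

### Lemma 1 (Oracle Bound)

*Proof.* Fix a minimax detector on each $V\subseteq[n]$. Given $k$, $S$ and $g$, run the detector for $V=S\cup\{k\}$ with label $i$ at $k$ and with independent noisy versions of $g$ on $S$. Let $\phi_{k,S,g}(i)$ be the probability that it does not flag $k$. The sum in (1) is then exactly the detector's expected number of mistakes on $V$ when $y^*=h$. This is at most $\mathsf{OPT}$. ∎

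### Lemma 2 (Transfer)

*Proof.* We may assume $\nu>0$, since the case $\nu=0$ follows by continuity of $\Psi$. Put
$$w=\frac{2\nu}c,\qquad \lambda=\ln\!\left(e+\frac nw\right),\qquad u=\frac\gamma2,\qquad v=u(1-u),$$
and define $\rho\in(0,1)$ by $\rho/(1-\rho)=u^2/(4\lambda)$. Write $D=\mathbb E|A\triangle C|$.

Let $R\subseteq[n]$ contain each index independently with probability $\rho$, independently of $(\tilde y,\hat h)$. For $S\subseteq R$ and $k\notin R$, write $f=\phi_{k,S,\tilde y_S}$ and $j=y_k^*$, and define
$$a_k(S)=\frac{\sum_{i\ne j}T_{ij}f(i)}{(1-\gamma)T_{jj}},\qquad
\xi_k(S)=\begin{cases}u\,f(\tilde y_k),&k\notin C,\\ -v\,a_k(S),&k\in C.\end{cases}$$
By (2), $a_k(S)\in[0,1]$. Let $Z(S)=\sum_{k\notin R}\xi_k(S)$. We bound $\mathbb EZ(A\cap R)$ from both sides.

**Claim 1:** $\mathbb EZ(A\cap R)\le\lambda\rho D+\rho ne^{-\lambda}$.

**Claim 2:** $\mathbb EZ(A\cap R)\ge(1-\rho)\left(\frac{u^2}2D-us-\frac{uw}\rho\right)$.

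*Proof of Claim 1.* Concavity of $x\mapsto1-e^{-x}$ and the inequality $e^{-u}\ge1-u$ give
$$1-e^{-v}\ge(1-u)(1-e^{-u})\ge(1-u)^2(e^u-1)\ge(1-\gamma)(e^u-1).\tag3$$
Condition on $R$ and $\tilde y_R$, and fix $S\subseteq R$. The vectors $f$ and the numbers $a_k(S)$ are now fixed, and the variables $\xi_k(S)$ for $k\notin R$ are independent. For $x\in[0,1]$, convexity gives $e^{ux}\le1+(e^u-1)x$ and $e^{-vx}\le1-(1-e^{-v})x$. Hence, by (3),
$$\mathbb E\big[e^{\xi_k(S)}\mid R,\tilde y_R\big]\le1+T_{jj}\,a_k(S)\big[(1-\gamma)(e^u-1)-(1-e^{-v})\big]\le1.$$
Thus $e^{Z(S)}$ has conditional mean at most one. The set $C\cap R$ is also fixed by the conditioning, so
$$\mathbb E\Big[\sum_{S\subseteq R}e^{Z(S)-\lambda|S\triangle(C\cap R)|}\ \Big|\ R,\tilde y_R\Big]\le(1+e^{-\lambda})^{|R|}.$$
The sum is at least its term with $S=A\cap R$. Jensen's inequality therefore gives
$$\mathbb E\big[Z(A\cap R)-\lambda|(A\triangle C)\cap R|\ \big|\ R,\tilde y_R\big]\le|R|\,e^{-\lambda}.$$
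Take expectations. Since $R$ is independent of $(A,C)$, we have $\mathbb E|(A\triangle C)\cap R|=\rho D$, and the claim follows.

*Proof of Claim 2.* Condition on $(\tilde y,\hat h)$ and put $S=A\cap R$. This set contains each element of $A$ independently with probability $\rho$, and $\tilde y_S=\hat h_S$. For $S'\subseteq A$ and $k\in A\setminus S'$, write
$$\varepsilon(k,S')=\operatorname{err}\big(\hat h_k,\phi_{k,S',\hat h_{S'}}\big).$$
There are four cases for $k\notin R$.

- If $k\in A\setminus C$, then $\tilde y_k=\hat h_k$. So $1-f(\tilde y_k)\le\varepsilon(k,S)/c$, and $\xi_k(S)\ge u-u\,\varepsilon(k,S)/c$.
- If $k\in A\cap C$, then $y_k^*=\hat h_k$. So $a_k(S)\le2\varepsilon(k,S)/c$, and $\xi_k(S)\ge-2u\,\varepsilon(k,S)/c$.
- If $k\in C\setminus A$, then $\xi_k(S)\ge-v$.
- Otherwise $\xi_k(S)\ge0$.

Summing over $k\notin R$,
$$Z(S)\ge u\,|(A\setminus C)\setminus R|-v\,|(C\setminus A)\setminus R|-\frac{2u}c\sum_{k\in A\setminus S}\varepsilon(k,S).\tag4$$
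For $S'\subseteq A\setminus k$ we have $\Pr(S=S')=\frac{1-\rho}\rho\Pr(S=S'\cup\{k\})$. Therefore
$$\mathbb E_R\sum_{k\in A\setminus S}\varepsilon(k,S)=\frac{1-\rho}\rho\,\mathbb E_R\sum_{k\in S}\varepsilon(k,S\setminus k)\le\frac{1-\rho}\rho\,\nu,$$
where the inequality is (1) with $V=S$ and $h=\hat h$. Averaging (4) over $R$ gives
$$\mathbb E_RZ(S)\ge(1-\rho)\left(u|A\setminus C|-v|C\setminus A|-\frac{uw}\rho\right).$$
Finally,
$$u|A\setminus C|-v|C\setminus A|=\frac{u-v}2\,|A\triangle C|-\frac{u+v}2\,(|C|-|A|).$$
Since $u-v=u^2$ and $0\le v\le u$, the right side has expectation at least $u^2D/2-us$. This proves the claim.

*Combining the claims.* Divide both by $1-\rho$ and use the definition of $\rho$:
$$\frac{u^2}2D-us-\frac{uw}\rho\le\frac{u^2}4D+\frac{u^2}{4\lambda}\,ne^{-\lambda}.$$
We have $1/\rho=1+4\lambda/u^2$, $\lambda\ge1$ and $ne^{-\lambda}\le w$. Hence
$$D\le\frac{4s}u+\frac{4w}u+\frac{16w\lambda}{u^3}+w
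=\frac{8s}\gamma+w\left(\frac8\gamma+\frac{128\lambda}{\gamma^3}+1\right)
\le\frac{8s}\gamma+\frac{131\,w\lambda}{\gamma^3},$$
where the last step uses $\gamma\le1/2$. Since $w\lambda=\Psi(w)$, the lemma follows. ∎

### Theorem 1 (Optimality for Every Family and Matrix)

*Proof.* Under Condition 1 every checker is $\gamma$-safe, because
$$\sum_{i\ne j}T_{ij}f(i)\le1-T_{jj}\le\frac{1-\gamma}2\le(1-\gamma)T_{jj}.$$
Apply Lemma 2 with $\nu=\mu$ and $c\ge1/2$, and use $\Psi(4\mu)\le4\Psi(\mu)$. For the second statement, $y^*\in\mathcal H$ implies $|A|\ge|C|$, so $s=0$. Lemma 1 gives $\Psi(\mu)\le\Psi(\mathsf{OPT})$. ∎

### Corollary 1.1 (Random Examples)

*Proof.* Let $\mathcal H$ be the restriction of $\mathcal F$ to a dataset $x_1,\dots,x_n$. By Theorem 1 it suffices to show $\mu\le eM+1$. By randomly permuting the detector's input, we may assume that it errs at the last position with probability at most $M/n$.

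Fix a nonempty $V\subseteq[n]$ and let $k_0=\min V$. Let $P$ give mass $1/n$ to each index in $V\setminus k_0$ and the remaining mass to $k_0$. At $k_0$ the checker accepts every label, which contributes at most 1 to (1).

To check label $i$ at $k\in V\setminus k_0$, draw $n-1$ independent indices from $P$ conditioned to differ from $k$. Generate fresh noisy labels for them from the supplied true labels. Append $(x_k,i)$, and accept if the detector does not flag this last example.

Fix a truth in $\mathcal F$ and consider $n$ independent draws from $P$. Let $E_k$ be the event that the last index is $k$ and no earlier index is. These events are disjoint, and each has probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$. Conditional on $E_k$, the detector's mistake probability at the last position is the $k$th term of (1). The terms with $k\ne k_0$ therefore sum to at most $en\cdot M/n=eM$. ∎

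### Theorem 2 (Exact Range of the In-Sample Rule)

*Proof.* Strict row dominance implies $T_{jj}>0$ for every $j$.

*Part (a).* Choose $\gamma\in(0,1/2]$ such that $\sum_{i\in F}T_{ij}\le(1-\gamma)T_{jj}$ for all the finitely many pairs $(j,F)$ in Condition 2. The indicator vector $1_F$ of every unconfused set then satisfies (2), since the left side of (2) is zero when $j\in F$. Let $t$ be the least positive entry of $T$.

For any set $F$ of classes, define
$$F^\circ=\{j\in F:\ T_{ij}=0\text{ for all }i\in F\setminus j\}.$$
This set is unconfused. If $\operatorname{err}(j,1_F)=0$, then $j\in F^\circ\subseteq F$, and so $\operatorname{err}(j,1_{F^\circ})=0$. Otherwise $\operatorname{err}(j,1_F)\ge t$, because it is a sum of entries of $T$. Since $\operatorname{err}\le1$, in both cases
$$\operatorname{err}(j,1_{F^\circ})\le\operatorname{err}(j,1_F)/t.$$

Take a checker of cost $\mu$. Write each of its vectors as $f=\mathbb E\,1_{F_U}$, where $F_U=\{i:f(i)>U\}$ and $U$ is uniform on $[0,1]$. Replace $f$ by $\mathbb E\,1_{F_U^\circ}$. Both $\operatorname{err}$ and the left side of (2) are affine in $f$. The new checker is therefore $\gamma$-safe and has cost at most $\mu/t$. Lemmas 1 and 2 give the result with $C_T=262/(\gamma^3ct)$.

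*Part (b).* Let $j$ and $F$ violate Condition 2. Then $F$ is nonempty. Take
$$\mathcal H=\{(j,\dots,j)\}\cup F^n,\qquad \delta=T_{jj}-\max_{i\in F}T_{ji}>0.$$
On a subset of size $q\ge1$, test whether the fraction of labels equal to $j$ is at least $T_{jj}-\delta/2$. If it is, flag all labels other than $j$. If it is not, flag all labels outside $F$. Because $F$ is unconfused, there are no mistakes when the test picks the correct part of $\mathcal H$. By Hoeffding's inequality it fails with probability at most $e^{-q\delta^2/2}$. Thus
$$\mathsf{OPT}\le\max_q qe^{-q\delta^2/2}\le\delta^{-2}.$$

Now let $y^*=(j,\dots,j)$. Let $N_j$ count the noisy labels equal to $j$, and let $N_F$ count those in $F$. The difference $N_F-N_j$ is a sum of bounded i.i.d. variables with nonnegative mean and positive variance. By the central limit theorem, $\Pr(N_F>N_j)\ge1/2-o(1)$. On that event every best fit lies in $F^n$ and flags all $N_j$ clean examples. Since $N_j/n\to T_{jj}$ in probability, the expected number of mistakes is at least $(T_{jj}/2-o(1))n$. ∎

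### Theorem 3 (Price of an Unknown Matrix)

*Proof of (a).* First let $r=1$. Split the examples into $B=4^\ell$ blocks of size $\ell$. There are two classes $\alpha_b,\beta_b$ for each block $b$, and one further class $\star$. The labeling $h^b$ gives class $\beta_b$ to block $b$ and class $\alpha_{b'}$ to every other block $b'$. Let $\mathcal H=\{h^1,\dots,h^B\}$ and $\mathcal T=\{T^1,\dots,T^B\}$, where $T^b$ acts as follows.

- Every $\alpha_{b'}$ flips to $\beta_{b'}$ with probability $1/4$.
- Every $\beta_{b'}$ with $b'\ne b$ flips to $\star$ with probability $1/4$.
- There are no other flips.

All diagonal entries are at least $3/4$, so they strictly dominate their rows and columns.

*Case 1 (known matrix).* Suppose the matrix is $T^b$, and consider any subset of the examples. In a block $b'\ne b$, declare the true class to be $\beta_{b'}$ if $\star$ appears there, and $\alpha_{b'}$ otherwise. In block $b$, declare $\alpha_b$ if that label appears, and $\beta_b$ otherwise. Flag the labels that differ from the declared class.

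A declaration on a block with $q$ observed examples can be wrong in only two ways. The block may have true class $\beta_{b'}$ with $b'\ne b$ and contain no flips, which has probability $(3/4)^q$. Or it may be block $b$, have true class $\alpha_b$, and be entirely flipped, which has probability $4^{-q}$. Each possibility concerns at most one block. Hence
$$\mathsf{OPT}(\mathcal H,T^b)\le\max_qq(3/4)^q+\max_qq4^{-q}=\tfrac{81}{64}+\tfrac14<2.$$

*Case 2 (unknown matrix).* Draw $b$ uniformly, and use the truth $h^b$ with the matrix $T^b$. Call a block $b'$ *full* if all its noisy labels are $\beta_{b'}$. Block $b$ is full, and each other block is full independently with probability $1/B$.

Take as a reference law the one in which every block $b'$ has true class $\alpha_{b'}$. The likelihood ratio of $b$ to this law is $B$ if block $b$ is full and zero otherwise. So the posterior of $b$ is uniform on the full blocks.

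Suppose there are $N\ge2$ full blocks. Each of their $N\ell$ examples is clean with posterior probability $1/N\le1/2$. Either decision about it is then wrong with probability at least $1/N$, so the conditional expected number of mistakes is at least $\ell$. Moreover,
$$\Pr(N\ge2)=1-(1-1/B)^{B-1}\ge1/2.$$
Every detector thus makes at least $\ell/2$ mistakes on average.

For general $r$, take $r$ copies on disjoint examples and disjoint classes, with the product family and all the resulting block-diagonal matrices. Case 1 applies to each copy and gives $\mathsf{OPT}\le2r$. In Case 2, draw $b$ independently for each copy. The posterior factorizes, so every detector makes at least $r\ell/2$ mistakes on average. Since $n/r=\ell4^\ell\le8^\ell$, this is at least $\frac r6\log_2(n/r)$.

*Proof of (b).* Let $\mathcal H=\{1,3\}^n\cup\{2,4\}^n$ and $\mathcal T=\{T,T'\}$, where
$$T=\begin{pmatrix}\frac12&0&0&0\\ \frac14&1&\frac14&0\\0&0&\frac12&0\\ \frac14&0&\frac14&1\end{pmatrix},\qquad
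T'=\begin{pmatrix}1&\frac14&0&\frac14\\0&\frac12&0&0\\0&\frac14&1&\frac14\\0&0&0&\frac12\end{pmatrix}.$$
Knowing $T$, flag all even labels if an odd label appears, and flag nothing otherwise. On $q$ examples, this errs only if the truth is odd and all $q$ labels flip. Hence $\mathsf{OPT}(\mathcal H,T)\le\max_qq2^{-q}=1/2$. The same holds for $T'$ with the parities exchanged.

Now compare $T$ with a uniform truth in $\{1,3\}^n$ against $T'$ with a uniform truth in $\{2,4\}^n$. In both cases $\tilde y$ is uniform on $[4]^n$. The label errors are the even labels in the first case and the odd labels in the second. The expected mistakes of any detector in the two cases therefore sum to $n$. ∎

### Theorem 4 (Price of the Confident Joint)

*Proof.* The off-diagonal entries of $T$ sum to at least $\binom m2\tau$ and at most $m/2$. So $\tau\le1/(m-1)$.

*Part (a).* Let $i$ and $j$ attain $\tau$, and take $\mathcal H=\{i,j\}^n$. On any subset, the in-sample rule flags exactly the labels outside $\{i,j\}$. It errs only on flips between $i$ and $j$, which gives both bounds of $\tau n$.

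For the lower bound, draw $y^*$ uniformly from $\mathcal H$, so that the pairs $(y_k^*,\tilde y_k)$ are independent. Fix a fold of size $q$. Condition on the detector's randomness and on all labels outside the fold. The vectors $\hat p_k$ in the fold are now fixed. Each threshold can split the fold in at most $q+1$ ways, so at most $N=(n+1)^m$ vectors of guesses can arise.

Fix one such vector. An example with no guess is a mistake whenever its label flips, which has probability at least $\eta$. An example with a guess is a mistake whenever the guess is wrong and the label is clean, which has probability at least $\frac12\cdot\frac12\ge\eta/2$. The number of mistakes in the fold is thus a sum of $q$ independent indicators with mean at least $\eta q/2$.

By Hoeffding's lemma, each centered sum is sub-Gaussian with variance proxy $q/4$. The expected minimum over the $N$ vectors is therefore at least
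$$\frac{\eta q}2-\sqrt{\tfrac12\,q\ln N}.$$
Sum over the folds and use $\sum\sqrt q\le\sqrt{Kn}$. Some truth attains at least this average. In the two special cases of the statement the guesses are fixed by the conditioning, so $N=1$.

*Part (b).* Fix any prior on $\mathcal H$ and an example $k$. Let $p$ be the posterior of $y_k^*$ given all the other noisy labels, and put $b_i=\sum_{j\ne i}p_jT_{ij}$. Given those labels, every detector errs at $k$ with probability at least
$$\sum_i\min\{p_iT_{ii},\,b_i\}.$$
Since $b_i\le1/2\le T_{ii}$ and $p_i\le1$, this sum is at least
$$\sum_ip_ib_i=\sum_{i<j}p_ip_j(T_{ij}+T_{ji})\ge\frac\tau2\Big(1-\sum_ip_i^2\Big)\ge\frac\tau2\Big(1-\max_ip_i\Big).$$
Sum over $k$, take expectations, and apply the result to a minimax detector on $[n]$. It follows that guessing each posterior mode produces at most $2\,\mathsf{OPT}/\tau$ wrong guesses on average.

There are finitely many truths and finitely many deterministic leave-one-out guessing rules. By the minimax theorem, some randomized rule satisfies the same bound for every $y^*\in\mathcal H$. Let $\hat p_k$ be the one-hot vector of its guess. With any thresholds in $[0,1]$, the confident joint makes that same guess, and a correct guess never causes a mistake. ∎
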